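\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{A Computational Dichotomy for Compositional Learning:\\
Deep ReLU Chains Are Easy from Queries and Hard from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composition of $L$ univariate ReLU layers can oscillate exponentially often, and kernel regression may then need exponentially many samples. Polynomially many samples suffice in principle, but it has been open whether an efficient learner can come close to this statistical floor. We show that the answer depends on who chooses the inputs. Our main result is an algorithm that learns \emph{every} such composition from exact value queries, in time polynomial in the depth, the width, the bit length of the weights and $1/\epsilon$. Its output equals the target outside a set of measure $\epsilon$. It needs no general position assumption, and it allows exponentially many linear pieces and an exponential Lipschitz constant. Two lower bounds mark the limits of this result. From uniform random examples, even noiseless ones, learning Telgarsky's sawtooth with negligibly perturbed biases is as hard as learning with errors. If the layers pass on two numbers instead of one, learning is hard even with queries, provided one-way functions exist.
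\end{abstract}

\section{Introduction}

Depth makes oscillation cheap. Composing a tent map with itself $L$ times costs $O(L)$ weights and produces a sawtooth with $2^{L-1}$ peaks, which no small shallow network approximates \cite{telgarsky}. Ganguli and Constantinescu \cite{gc} recently drew the statistical consequence. The neural tangent kernel (NTK) needs exponentially many samples for the sawtooth. Yet the minimax sample complexity of their architecture class $\Ccal_{L,w,R}$, of depth $L$, width $w$ and variation norm $R$, is polynomial.

The estimator that attains this floor minimizes the empirical risk over the whole class, and they give no efficient way to compute it. In their experiments gradient training already fails on the sawtooth at depth five. They close by asking whether the floor can be reached algorithmically. We address the question for all algorithms: \emph{when can an efficient learner obtain the exponential advantage that composition offers over a kernel?}

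\paragraph{Two kinds of access to a target.} Call a composition of univariate layers a \emph{chain}. A chain repeats itself: at every scale its graph consists of stretched copies of polynomially many shapes. A learner who knew which parts are copies of which could write down a short program for it. The difficulty is that the shift and the stretch of each copy must be found to exponential precision, since a slightly wrong guess may be uncorrelated with the truth. We prove that a learner who chooses its inputs can find them, and that random inputs hide them cryptographically.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em,nosep]
\item \textbf{A polynomial-time query learner for all chains} (Theorem~\ref{thm:main}), of any depth and width and with arbitrary rational weights. It extends to chains applied to an unknown projection in $\R^d$ (Corollary~\ref{cor:ridge}).
\item \textbf{Hardness from random examples} (Theorem~\ref{thm:lwe}). Under a standard lattice assumption no efficient estimator approaches the floor of \cite{gc}. This holds at width two and without noise, for the sawtooth network with its biases moved by $2^{-\Omega(\sqrt L)}$.
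\item \textbf{Hardness with a two-dimensional hidden state} (Theorem~\ref{thm:two}), even with queries. So the restriction to chains in the first result cannot be relaxed by one coordinate.
\end{enumerate}

\paragraph{What is new.} To our knowledge, Theorem~\ref{thm:main} is the first polynomial-time learning guarantee for a ReLU architecture of unbounded depth with worst-case weights and exponentially many linear pieces. Earlier query algorithms recover neurons one at a time, and their polynomial-time guarantees require bounded depth. Our algorithm never identifies a neuron or a layer. It searches for affine maps that leave the target locally unchanged.

\paragraph{Roadmap.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} gives the setup. Section~\ref{sec:upper} presents the learner, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:disc} the limitations. The central matching procedure is outlined in the main text and proved in full in the supplementary material.

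\section{Related Work}\label{sec:related}

\paragraph{Learning networks from queries.} Chen, Klivans and Meka \cite{ckm} learn any one-hidden-layer network in polynomial time. Daniely and Granot \cite{dg} recover networks with two hidden layers under general position and further structural assumptions. The extraction attacks of \cite{cjm,rk} apply to deeper networks, without worst-case guarantees. Tang et al.\ \cite{tang} learn input-convex polynomial networks in time polynomial for fixed depth. These works allow high-dimensional hidden states. Ours keeps the state scalar and lets the depth grow.

\paragraph{Depth and efficient training.} Malach et al.\ \cite{myss} show, under regularity assumptions on the initialization, that gradient descent cannot learn the sawtooth. Recent positive results for growing depth assume that the labels expose a hierarchy, through auxiliary labels \cite{daniely} or a staircase structure \cite{rwl}. We make no such assumption.

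\paragraph{Cryptographic hardness.} Lattice problems reduce to learning a noisy periodic neuron \cite{szb} and to learning noiseless two-hidden-layer networks \cite{cgkm,qian}, in growing input dimension. The paper \cite{cgkm} also proves hardness with queries. Our lower bounds are in dimension one and use known devices: rounding to remove noise \cite{bpr}, and computing in the digits of one number \cite{kr,vys}. A classical analogue of our dichotomy holds for finite automata \cite{angluin,kv}.

\paragraph{Repetitive strings.} We borrow three ideas from string algorithms. Lemma~\ref{lem:types} is an affine version of the attractor property \cite{kp}. Our hypothesis resembles a block tree \cite{block}. Candidate alignments are eliminated by the witnesses and duels of Vishkin \cite{vishkin}. These methods concern copies under translation, which do not suffice for chains (Remark~\ref{rem:lz}).

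\section{Setup}\label{sec:setup}

\paragraph{Chains.} Write $\sigma(z)=\max\{0,z\}$.

\begin{definition}
$\Ch_{L,w,\nu}$ is the set of functions $f=f_L\circ\dots\circ f_1$ on $[0,1]$ whose layers have the form
\[
f_\ell(z)=\sum_{k=1}^{w}v_k\,\sigma(w_kz-b_k)+cz+c_0,
\]
with rational parameters of at most $\nu$ bits.
\end{definition}

This is the class of \cite{gc} with the univariate layers for which they define the variation norm, and with a bit bound in place of the norm bound. Vector-valued layers are the subject of Theorem~\ref{thm:two}. The sawtooth $g_L$ is the $L$-fold composition of $\tau(z)=2\sigma(z)-4\sigma(z-1/2)$.

\paragraph{Size.} Extend $f$ to $\R$ by a first layer that clips to $[0,1]$. The \emph{height} of a reduced fraction $a/b$ is $\max\{|a|,|b|\}$. Fix a power of two $S=\poly(L,w,\nu,1/\epsilon,\log(1/\delta))$ with the following properties:
\begin{itemize}[nosep]
\item the layers have at most $S$ knots in total;
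\item the kinks of $f$, and the coefficients of every affine piece of every $f_\ell\circ\dots\circ f_1$, have height at most $2^S$;
\item distinct kinks of $f$ are at least $2^{-S}$ apart;
\item $S$ exceeds a large absolute constant times $1/\epsilon+\log(1/\delta)$.
\end{itemize}
A number or an affine map is \emph{short} if its height, or that of its coefficients, is $2^{O(S)}$. We write $A'$ for the slope of an affine map $A$, and $AB$ for $A\circ B$. ``With high probability'' means with failure probability at most $2^{-S}$.

\paragraph{Queries.} A query returns $f(x)$ exactly, at a rational $x$. A second query slightly to the right gives the right derivative. We call the pair (value, right derivative) the \emph{germ} at $x$ and count it as one query. We write $F\doteq G$ at $x$ when the two germs agree.

\paragraph{Chains have few local shapes.} Put $\gamma=S^{-20}$. The next lemma is the only place where the layered form of $f$ is used.

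\begin{lemma}[Types]\label{lem:types}
For every radius $r>0$, the points $x$ for which $f$ is not affine on $[x-r,x+r]$ fall into $K=O(S^2/\gamma^2)$ \emph{types}, with the following property. If $x$ and $y$ have the same type, there is a short increasing affine map $B$ with
\[
f\circ B=f\text{ on }[x-r,x+r],\qquad |Bx-y|\le\gamma r/4,\qquad|\log B'|\le\gamma/4 .
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the first index for which $f_\ell\circ\dots\circ f_1$ is not affine on $[x-2r,x+2r]$. On this interval the input to layer $\ell$ is
\[
\psi_x(u)=z+s_x(u-x-o_x),
\]
where $z$ is a knot of $f_\ell$, $2^{-S}\le|s_x|\le2^S$ and $|o_x|<2r$. The type records $\ell$, $z$, the sign of $s_x$, and the numbers $\log|s_x|$ and $o_x/r$ rounded down to multiples of $\gamma/40$. For two points of one type take $B=\psi_y^{-1}\psi_x$. It satisfies the two inequalities, so it maps $[x-r,x+r]$ into $[y-2r,y+2r]$. Hence $u$ and $Bu$ give the same input to layer $\ell$.
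\end{proof}

\paragraph{Overview of the argument.} Lemma~\ref{lem:types} says that copies exist. Proposition~\ref{prop:match} finds an approximate copy whenever an exact one exists. Applying it from coarse scales to fine ones leaves at most $K$ unexplained intervals at each scale, and at the finest scale these can be learned directly.

\section{Polynomial-Time Learning from Queries}\label{sec:upper}

\begin{theorem}[All chains are learnable]\label{thm:main}
There is a randomized algorithm that, given $L,w,\nu,\epsilon,\delta$ and query access to any $f\in\Ch_{L,w,\nu}$, uses $\poly(L,w,\nu,1/\epsilon,\log(1/\delta))$ bit operations and outputs a polynomial-time program $\hat f$. With probability at least $1-\delta$, the set $\{x\in[0,1]:\hat f(x)\ne f(x)\}$ has measure at most $\epsilon$.
\end{theorem}

If $\|f\|_\infty\le R$, clipping $\hat f$ gives squared $L^2$ error at most $4R^2\epsilon$. The main work is the following statement.

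\begin{proposition}[Matching]\label{prop:match}
There is a $\poly(S)$-time randomized query procedure that takes short numbers $x,y\in[-2,3]$ and $r=32\cdot4^{-i}$, $0\le i\le S$, and returns a list of affine maps. Suppose that $x$ and $y$ have the same type at radius $2r$, and that every affine function differs from $f$ on at least a fraction $S^{-2}$ of $I=[x,x+r/32]$. Then with probability at least $1/2$ the list contains a short map $B$ such that $|Bx-y|=O(\gamma r)$, $|B'-1|=O(\gamma)$, and $f\circ B=f$ on all but a fraction $O(S^{-7})$ of $I$.
\end{proposition}

\begin{proof}[Proof outline]
Start with a tiny window around a random point near $x$ and double it repeatedly. At each scale keep a short list of guesses for where the window recurs among polynomially many reference windows. Offsets learned from the references carry the guesses to the next scale, and duels shorten the list.

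Duels fail inside a constant or periodic stretch, where exponentially many guesses may look alike. There we wait until the stretch ends. The end may be irregular and need not be a single point. Lemma~\ref{lem:types} nevertheless forces, at every finer scale, a location where the density of the repeating pattern changes noticeably. These locations determine the alignment one bit at a time. The argument requires that a window can follow the pattern in only polynomially many phases, and we obtain this from a collision bound for the invariant measure of the affine group. Supplementary Sections~\ref{app:frames}--\ref{app:match} give the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: construction.} For $i=0,\dots,S$ we process a family $\mathcal I_i$ of intervals from the grid $4^{-i}\Z$, starting from $\mathcal I_0=\{[0,1]\}$. Given $I\in\mathcal I_i$, sample germs in $I$. With high probability we either find an affine function that equals $f$ on all but a fraction $2S^{-2}$ of $I$, or certify the last hypothesis of Proposition~\ref{prop:match}. In the first case $I$ is a \emph{leaf}.

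Otherwise run the matching procedure $S$ times for each interval $I'\in\mathcal I_i$ that is already \emph{marked}, with $x,y$ the left endpoints of $I,I'$. Accept a returned short map $B$ if $|B'-1|\le S^{-2}$, if $B(I)$ lies in the concentric triple $3I'$, and if sampling shows that $f\circ B=f$ on all but a fraction $S^{-2}$ of $I$. If a map is accepted, it is the \emph{pointer} of $I$. If none is, mark $I$ and let its pointer be the identity. The family $\mathcal I_{i+1}$ consists of the grid intervals that tile the triples of the marked intervals.

An interval of $\mathcal I_S$ contains at most one kink. We learn $f$ on it exactly from the germs at its ends, and make it a leaf.

\step{Step 2: size.} With high probability no two marked intervals of $\mathcal I_i$ have left endpoints of the same type, since the later one would have been matched. Thus $|\mathcal I_{i+1}|\le12K$, and the running time is polynomial.

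\step{Step 3: error.} To evaluate $\hat f(x)$, put $x_0=x$ and follow pointers $x_i\mapsto x_{i+1}$ until $x_i$ lies in a leaf. Then apply the function stored there.

The domain of $x\mapsto x_i$ splits into $Q_i$ intervals, on each of which this map is affine, has slope in $[1/2,2]$, and takes values in one member of $\mathcal I_i$. Cutting the images along the next grid gives $Q_{i+1}\le2Q_i+2\cdot4^{i+1}$, so $Q_i\le4^{i+1}$. In each member of $\mathcal I_i$, the pointer or leaf is wrong on a set of measure $O(S^{-2}4^{-i})$. The inputs that meet an error at step $i$ therefore have measure $O(Q_iS^{-2}4^{-i})=O(S^{-2})$. The total is $O(1/S)\le\epsilon$.
\end{proof}

\begin{corollary}[Depth and dimension together]\label{cor:ridge}
Functions $x\mapsto f_L\circ\dots\circ f_1(\langle a,x\rangle)$ on $[0,1]^d$, with an unknown $\nu$-bit rational vector $a$, are learnable in the same sense, in time also polynomial in $d$.
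\end{corollary}

\begin{proof}
If polynomially many random points all have the same value, output that value. Otherwise bisect between two points with different values to reach the interior of a nonconstant affine piece. Finite differences there give $a$ up to scale. Normalize the projection to have range $[0,1]$. Its density is then at most $d$. Apply Theorem~\ref{thm:main} with accuracy $\epsilon/d$ on a diagonal of the cube along which the projection runs from $0$ to $1$.
\end{proof}

\begin{remark}[Stretching is essential]\label{rem:lz}
Theorem~\ref{thm:main} cannot be obtained by applying Lempel--Ziv compression, even lossy, to a table of values. Start from $z=1+x$ and, for $i=1,\dots,m$, divide $z$ by $2^{2^{-i}}$ whenever it exceeds that number. Round the constants, replace the jumps by steep segments, and add one output layer. This gives a chain in $\Ch_{O(m),O(1),O(m)}$ within $L^2$ distance $0.01$ of $u(x)=\cos(2\pi2^m\log_2(1+x))$.

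Let $G$ be a step function on a uniform grid, within $0.02$ of $u$, whose string of values has an LZ77 parse with $q$ phrases. Put $t=2^{-m/3}$. There are $\Omega(1/t)$ intervals of length $t$, at mutual distance at least $t$, on which the mean of $(G-u)^2$ is below $0.002$. Each has a translated copy that contains a phrase boundary. Unless $q=\Omega(1/t)$, two of them therefore share a translated piece of $G$ of length $t/2$. But integration by parts shows that the corresponding pieces of $u$ have mean squared difference $1-o(1)$. Hence $q=\Omega(2^{m/3})$.
\end{remark}

\section{Hardness from Samples and Beyond Chains}\label{sec:lower}

For $b\in\R^L$ define the \emph{perturbed sawtooth} by $z_0=x$, $z_{\ell+1}=\tau(z_\ell+b_\ell)$ and $g_{L,b}(x)=z_L$. For small $b$ it lies in $\Ccal_{L,2,7L}$.

We use the learning with errors (LWE) assumption in the following form. Let $q=2^d$ and let $v\in\Z_q^d$ be uniform. For every inverse polynomial $\eta$, polynomially many pairs $(a,\langle a,v\rangle+e\bmod q)$, with $a$ uniform and $e$ a rounded Gaussian of width $\eta q$, are computationally indistinguishable from uniform pairs. This follows from the worst-case hardness of approximating the length of a shortest lattice vector within polynomial factors \cite{regev,peikert,mp}.

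\begin{theorem}[Hardness next to the sawtooth]\label{thm:lwe}
Let $L=d^2+2d$. Under LWE, no $\poly(L)$-time algorithm learns every $g_{L,b}\in\Ch_{L,2,O(L)}$ with $\|b\|_\infty\le2^{-d}$ to squared $L^2$ error $1/20$, with probability $2/3$, from noiseless uniform examples.
\end{theorem}

\begin{proof}
\emph{Step 1: unfolding.} Let $\Lambda(t)=\mathrm{dist}(t,2\Z)$, so that $\tau(\Lambda(t))=\Lambda(2t)$. Put
\[
t_0=x,\qquad s_\ell=(-1)^{\lfloor t_\ell\rfloor},\qquad t_{\ell+1}=2(t_\ell+s_\ell b_\ell).
\]
If $\mathrm{dist}(t_\ell,\Z)\ge|b_\ell|$ for all $\ell$, then $z_\ell=\Lambda(t_\ell)$ by induction.

\step{Step 2: hiding a secret.} Let $m=d^2$ and $k=m+d$. Read the first binary digits $x_1,\dots,x_m$ of $x$ as a vector $a\in\Z_q^d$. Then $\langle a,v\rangle\equiv\sum_ix_ic_i\pmod q$ for integers $c_i\in[0,q)$ that depend only on $v$. Set
\[
b_0=2^{-k}\sum_ic_i/q,\qquad b_i=-2^{i-k}c_i/q\quad(1\le i\le m),\qquad b_k=2^{-d-1},
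\]
and let all other biases be zero. Outside a set of measure $O(m^22^{-d})$, the condition of Step~1 holds and $s_i=1-2x_i$ for $1\le i\le m$. There $t_k=2^kx+2\sum_ix_ic_i/q$ and $t_L\equiv2^Lx+s_k/2\pmod 2$. Hence
\[
g_{L,b}(x)=\tfrac12+(-1)^{\lfloor2^kx+2\langle a,v\rangle/q\rfloor}\,\omega(x),\qquad\omega(x)=\Lambda(2^Lx+\tfrac12)-\tfrac12 .
\]

\step{Step 3: reduction.} Given a pair $(a,u)$, form $x$ from the digits of $a$ followed by random digits. Label it by the last formula, with $u$ in place of $\langle a,v\rangle$. For LWE pairs the label equals $g_{L,b}(x)$ except with probability $O(\eta)+2^{-\Omega(d)}$. For uniform pairs the sign is a fair coin independent of $x$, so every predictor has error at least $\E\,\omega^2=1/12$.

If the learner uses $n$ examples, take $\eta$ to be a small multiple of $1/(n+d)$. Testing its clipped hypothesis on $d$ further pairs then distinguishes the two cases.
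\end{proof}

The reduction can add noise to the labels, so the theorem also holds in the noisy regression model of \cite{gc}.

\begin{theorem}[Two hidden coordinates]\label{thm:two}
Suppose one-way functions exist. Consider compositions $[0,1]\to\R^2\to\dots\to\R^2\to[0,1]$ of $L$ one-hidden-layer ReLU maps of constant width with $O(L)$-bit parameters. No $\poly(L)$-time query algorithm learns them to squared $L^2$ error $1/30$ with probability $2/3$.
\end{theorem}

\begin{proof}
Take a pseudorandom function $\Psi:\{0,1\}^d\to\{0,1\}$ \cite{ggm,hill}, computed by NAND gates in topological order. The state is $(z,y)$, initially $(x,0)$. The $k$th base-$4$ digit of $y$ counts the true inputs delivered so far to the $k$th unprocessed gate.

The first $d$ layers send $(z,y)$ to $(\tau(z),\,y+a_i\rho(z))$. Here the digits of $a_i$ count the wires from input $i$ to each gate, and $\rho$ is a ramp equal to $\mathbf 1[z>1/2]$ when $|z-1/2|\ge2^{-d-2}$.

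Each later layer keeps $z$ and processes one gate. With $v=\lfloor4y\rfloor$, it sends $y$ to $4y-v+a\,\mathbf 1[v\le1]$, where $a$ encodes the outgoing wires, and $a=1$ for the last gate. Valid values of $y$ lie in the disjoint intervals $[v/4,v/4+1/6]$, $v\in\{0,1,2\}$, so four knots suffice.

Finally output $\min\{\sigma(y),\xi(z)\}$, where $\xi(z)=\sigma(1-|4z-2|)$. If $\xi(g_d(x))>0$, then every ramp was evaluated where it equals the indicator. So for every $x$ the output is $\Psi(u(x))\,\xi(g_d(x))$, where $u(x)$ is the Gray code of the first $d$ digits of $x$. Each query can thus be answered by one query to $\Psi$. For a truly random $\Psi$, polynomially many queries leave error at least $\frac14\E\,\xi^2-o(1)=1/24-o(1)$. A learner would therefore distinguish $\Psi$ from random.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:lwe} changes the interpretation of the gap in \cite{gc}. With random inputs, superpolynomial cost on the architecture class is shared by every learner, including networks trained with weight decay. With exact chosen values, Theorem~\ref{thm:main} gives polynomial cost on every chain, however high its frequencies.

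\paragraph{Limitations and future work.} (i) The learner needs exact values. We do not know whether noisy queries suffice. (ii) The degree of our polynomial is very large, and we have not tried to reduce it. The result makes no claim of practical efficiency, and it does not match the minimax rate. (iii) The learner is not a gradient method and does not recover the weights. (iv) The guarantee is for the uniform measure, and hence for polynomially bounded densities. It is not distribution-free.

\section{Conclusion}

Every deep composition of univariate ReLU layers can be learned in polynomial time from exact queries. Under standard cryptographic assumptions this fails if the queries are replaced by random examples, and it fails if the hidden state has a second coordinate.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

This supplement proves Proposition~\ref{prop:match}. We allow exact arithmetic on uniform random reals until Step~M5, which removes this convention.

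\section{Notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$J=3S$, \ $r_j=2^{j-J}r$, \ $\lambda_j=r_j/32$ & top level, and two lengths at level $j\in\Z$\\
$\alpha=S^{-2}$ & probability given up at one level\\
$\beta=S^{-4}$, \ $\kappa=S^{-9}$ & tolerances for constant and periodic stretches\\
$\gamma=S^{-20}$, \ $K=O(S^{42})$ & resolution and number of types\\
$n=\lceil K/\alpha\rceil$, \ $M=S^3$ & cells per level, and list size per cell\\
$\zeta=S^{-60}$ & change in density that defines a landmark\\
$N=S^{100}$ & size of a training sample\\
$T_p$ & translation by $p$\\
\bottomrule
\end{tabular}
\end{center}

We use two standard facts. The first is \emph{Occam's bound} \cite{behw}. Fix a family of $2^{O(S)}$ properties and draw $N$ independent samples. With high probability, every property of probability at least $S^{-95}$ holds for some sample. In particular, every property that holds for all samples has probability at least $1-\gamma$.

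The second concerns the average of a computable $0/1$ function over $[y,y+\lambda]$. It can be estimated to any inverse polynomial accuracy, and it is $(1/\lambda)$-Lipschitz in $y$. So bisection between two positions finds one where it takes a prescribed intermediate value, up to inverse polynomial error. The same holds for a minimum of polynomially many such averages.

We condition on the polynomially many high-probability events of these two kinds without further comment.

\section{Frames, Cells and the Locator}\label{app:frames}

A \emph{frame} is an increasing affine map $h$. Let $\mu$ be Lebesgue measure in the coordinates $(h(0),1/h')$. It is invariant under $h\mapsto Ah$ for every increasing affine $A$. The \emph{cell} of level $j$ with center $x_c$ is
\[
c=\{h:\ |h(0)-x_c|\le\gamma r_j,\ \ |1/h'-1|\le2\gamma\}.
\]
Write $\mu_c$ for $\mu$ normalized on $c$. Draw $h_\star$ according to $\mu$ from the box $|h(0)-x|\le\gamma r/4$, $|1/h'-1|\le\gamma$, and put $F_\star=f\circ h_\star$.

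For $1\le j\le J$, cut the range of $h_\star(0)$ into blocks of length $\gamma r_j/2$. For $j<J$, choose $n$ random block midpoints as the centers of the cells of level $j$. Level $J$ has one block and one cell, centered at $y$.

Suppose $F_\star$ is not affine on $[-r_j,r_j]$. Then the midpoint of the block containing $h_\star(0)$ has a type at radius $2r_j$. The probability that it has a type shared by no center is at most $K/n\le\alpha$. Let $c_j$ be the first cell whose center has this type, let $B_j$ be the map of Lemma~\ref{lem:types}, and put $h_j=B_jh_\star\in c_j$. Each block is carried onto one eighth of a cell. So, given the cells,
\begin{gather}
f\circ h_j=F_\star\quad\text{on }[-\tfrac32r_j,\tfrac32r_j],\label{eq:copy}\\
\Pr[c_j=c,\ h_j\in X]\le8\Pr[c_j=c]\,\mu_c(X).\label{eq:dens}
\end{gather}
The algorithm does not know $c_j$ or $h_j$.

We build a \emph{locator}, level by level and independently of $h_\star$. It may query $f$ freely. Given a further oracle $F$, it computes for each cell $c$ of level $j$ a list of candidates $C_c(F)\subset c$, and then a pruned list $H_c(F)$ of at most $M$ frames. The computation of $C_c(F)$, including all lower levels, queries $F$ only in $[-r_j/2,r_j/2]$. Pruning queries $F$ only in $[-r_j,r_j]$. All random choices are fixed when a level is built, so the lists are deterministic functions of the answers of $F$.

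Section~\ref{app:train} constructs $H_c$ from $C_c$. Section~\ref{app:rules} constructs $C_c$ from the lower levels.

\section{Training a Cell}\label{app:train}

Fix a cell $c$ of level $j$. Put $Z=[x_c,x_c+\lambda_j]$ and $Y=[x_c-\frac23r_j,x_c+\frac23r_j]$. Estimate the probability that $f$ differs at two independent uniform points of $Z$. We can certify either that it is at most $\beta/2$ or that it is at least $\beta/4$. In the first case $c$ is \emph{flat}: one value is taken on all but a fraction $\beta/2$ of $Z$. A flat cell gets empty lists.

Otherwise, bisection finds $e_0\in Z$ with nonzero right derivative. As the last action in computing $C_c(F)$, discard each $h$ for which $F\circ h^{-1}\not\doteq f$ at $e_0$. Then every member of $C_c(f\circ h)$ equals $Ph$ with $P$ short, because $P=\ell_0^{-1}\ell$ for two affine pieces $\ell_0,\ell$ of $f$.

We now build a finite set $E\subset Y$ of \emph{probes}, containing $e_0$, and a finite set $\Pi$ of affine maps.

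\step{Step T1 (transcripts).} Draw $N$ frames $h$ from $\mu_c$ and compute $C_c(f\circ h)$ for each. For every point $u$ at which $f\circ h$ was queried, at any level, put $h(u)$ in $E$. For every candidate $\tilde h\ne h$, put $\tilde hh^{-1}$ in $\Pi$.

\step{Step T2 (slope searches).} For each translation in $\Pi$, of length $p$, run the following search $N$ times and add the $O(S)$ points of each run to $E$. Draw $z\in Z$ and $t\in[0,p]$ uniformly. If $f(z)=f(z+t)$, return $0$. Otherwise bisect $[z,z+t]$ exactly $3S$ times, keeping the first half whose endpoint values differ. Return the first nonzero right derivative at the two final endpoints. One exists, since at most one kink remains.

\step{Step T3 (witnesses).} Call $P$ \emph{refuted} if there is a point $e$ such that $e,Pe\in E$ and $f\circ P\not\doteq f$ at $e$.

If $P\in\Pi$ has $P'\ne1$, add the points $P^ke_0$, $k\le2S+1$, to $E$. They lie in $Y$, since $P$ moves points of $Y$ by $O(\gamma r_j)$. This refutes $P$. Otherwise $(P')^{2S+1}$, which has height above $2^{2S}$, would be a ratio of two slopes of $f$.

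For an unrefuted translation in $\Pi$, of length $p$, and each $e\in E$, compare the germ at $e$ with the germs at $O(S|E|/\gamma^2)$ random points of $(e+p\Z)\cap Y$. If one differs, bisection along the progression finds two consecutive points with different germs. Add them to $E$, which refutes the translation, and start these comparisons again. There are at most $|\Pi|$ restarts.

\smallskip
If all of $\Pi$ is refuted, $c$ is \emph{pinned}. Otherwise $c$ is \emph{periodic}, and its period $p=O(\gamma r_j)$ is the least length of an unrefuted translation in $\Pi$. In that case, for each $e\in E$,
\begin{equation}\label{eq:per}
\text{all but a fraction $\gamma^2/|E|$ of the points of $(e+p\Z)\cap Y$ have the same germ as $e$.}
\end{equation}

\subsection{The collision bound}

Call $c$ \emph{reliable} if $\mu_c\{h:h\in C_c(f\circ h)\}\ge2\alpha$. For a short $q>0$ and an interval $W$ with short endpoints, the \emph{consensus} assigns to each point $z$ the majority germ of $f$ on $(z+q\Z)\cap W$, or the zero germ if there is no majority. Let $G$ be $f$ or a consensus. Germs of $G\circ A$ are defined by the chain rule. An \emph{occurrence} in $G$ is a short increasing affine map $A$ such that $G\circ A\doteq f$ on $E$.

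\begin{lemma}[Collision]\label{lem:coll}
Let $c$ be reliable. Let $A_1,\dots,A_M$ be distinct occurrences in $G$ with $\mu(\bigcup_aA_ac)=O(\mu(c))$. Then some $A_b^{-1}A_a$ with $a\ne b$ is an unrefuted member of $\Pi$.
\end{lemma}

\begin{proof}
Let $X_a$ be the set of $h\in c$ such that $h\in C_c(f\circ h)$ and $G\circ A_ah\doteq f\circ h$ at every point queried in that computation. There are only $2^{O(S)}$ possible pairs $(G,A_a)$. So Step~T1 and Occam's bound give $\mu_c(X_a)\ge2\alpha-\gamma\ge\alpha$.

The measures of the sets $A_aX_a$ sum to at least $S\mu(c)$, while their union has measure $O(\mu(c))$. Hence some $A_aX_a\cap A_bX_b$ has measure at least $M^{-2}\mu(c)$. Put $P=A_b^{-1}A_a$. If $v=A_ah=A_b\tilde h$ lies in this intersection, then $\tilde h=Ph$, and
\[
C_c(f\circ h)=C_c(G\circ v)=C_c(f\circ\tilde h)\ni\tilde h ,
\]
because the three computations receive the same answers. Thus $Ph\in C_c(f\circ h)$ with $\mu_c$-probability at least $M^{-2}$, and Step~T1 placed $P$ in $\Pi$.

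Finally, if $e,Pe\in E$, then $f\doteq G\circ A_a=G\circ A_bP\doteq f\circ P$ at $e$. So $P$ is unrefuted.
\end{proof}

\subsection{Phases of a periodic cell}

Let $c$ be periodic and let $|A'-1|=O(\gamma)$. For a point $e$, define $\chi_{A,e}:\R\to\{0,1\}$ as follows. On the interval $A[e+kp,\,e+(k+1)p)$ it indicates whether $f\circ AT_{kp}\doteq f$ at $e$. It depends only on the coset $AT_{p\Z}$, which we call a \emph{phase}. For an interval $W\subset[-100,100]$ with $|W|\ge p/\sqrt\gamma$, put
\[
\Phi_A(W)=\min_{e\in E}\frac1{|W|}\int_W\chi_{A,e}.
\]
The phase \emph{fits} $W$ if $\Phi_A(W)\ge1-S^{-7}$.

\begin{lemma}[Few phases]\label{lem:phase}
Let $c$ be reliable and periodic.
\begin{enumerate}[label=(\alph*),nosep]
\item Fewer than $M$ phases fit $W$, and they all have the same slope.
\item If $A$ fits $W$, $s\in A'p\Z$ and $|s|=O(\gamma|W|)$, then $f(z+s)=f(z)$ on all but a fraction $O(S^{-7})$ of $W$.
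\end{enumerate}
\end{lemma}

\begin{proof}
A fitting phase matches the germ at $e_0$ somewhere, so it has a short representative. Round the endpoints of $W$ to short numbers, changing each average by at most $\gamma$. Apply Occam's bound to Step~T2. With probability $1-\gamma$, a fresh slope search has the following property:
\begin{quote}
$(\ast)$ at each of its points $e$, we have $f\circ AT_{kp}\doteq f$ for all but a fraction $O(S^{-7})$ of the $k$ with $A(e+kp)\in W$.
\end{quote}
The starting point $z$ is uniform modulo $p$, up to $O(\gamma)$ in total variation. So on all but a fraction $O(\gamma)$ of the progressions of difference $A'p$ in $W$, the function $f$ takes one value at all but a fraction $O(S^{-7})$ of the terms. This proves (b).

\step{The search often succeeds.} Let $s$ be its output. Draw $\tilde z$ uniformly from $(z+t+p\Z)\cap Z$. Up to $O(\gamma)$ in total variation, $z$ and $\tilde z$ are independent and uniform on $Z$. By \eqref{eq:per} and Occam's bound, $f(\tilde z)=f(z+t)$ with probability $1-O(\gamma)$. Since $c$ is not flat, $\Pr[s\ne0]\ge\beta/5$.

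\step{The slope is unique.} Let $A$ fit $W$, and choose $k$ uniformly subject to $A(z+kp)\in W$. By $(\ast)$ and a union bound over $O(S)$ points, the search started from $(A(z+kp),A't)$ returns $s/A'$ with probability $1-O(S^{-6})$. This starting pair is within $O(\sqrt\gamma)$ of uniform on $W\times[0,p]$, a law that does not depend on $A$. So if two fitting phases have slope ratio $\rho$, the laws of $s$ and $\rho s$ are within $O(S^{-6})$ in total variation.

Suppose $\rho\ne1$. Let $\psi(s)$ count the $k\ge0$ for which $\rho^ks$ is a nonzero slope of $f$. As $\rho$ is rational, the height bound gives $0\le\psi\le2S+1$. Then
\[
\beta/5\le\Pr[s\ne0]=\E\,\psi(s)-\E\,\psi(\rho s)=O(S^{-5}),
\]
which contradicts $\beta=S^{-4}$.

\step{Counting.} Suppose $M$ phases fit. They share a slope, so they have short representatives $A_a=A_1T_{d_a}$ with distinct $d_a\in[0,p)$. Each is an occurrence in the consensus for $W$ and $q=A_1'p$. Lemma~\ref{lem:coll} gives an unrefuted translation in $\Pi$ of length less than $p$. This contradicts the choice of $p$.
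\end{proof}

\subsection{Pruning}

If $c$ is pinned, put $E^+=E$. If $c$ is periodic, let $E^+$ contain $N$ random points of $(e+p\Z)\cap Y$ for each $e\in E$.

Start with $C_c(F)$. While it contains frames $h,\tilde h$ such that $f\circ\tilde hh^{-1}\not\doteq f$ at some $e\in E^+$, query $F$ at $h^{-1}e$. At least one of $f\circ h$ and $f\circ\tilde h$ disagrees with the answer, and we delete the frames that do. In the periodic case, then keep one survivor from each class $T_{p\Z}h$. The first $M$ remaining frames form $H_c(F)$. This uses at most $|C_c(F)|$ queries to $F$, however large $E$ is.

\begin{lemma}[Pruning]\label{lem:prune}
Let $c$ be reliable, let $h\in C_c(F)$, and let $F=f\circ h$ on $[-r_j,r_j]$. If $c$ is pinned, then $h\in H_c(F)$. If $c$ is periodic, then $H_c(F)$ meets $T_{p\Z}h$.
\end{lemma}

\begin{proof}
The frame $h$ survives every query. Each survivor is $Ph$ with $P$ short and $f\circ P\doteq f$ on $E^+$. In the pinned case there are fewer than $M$ survivors, by Lemma~\ref{lem:coll}. In the periodic case, Occam's bound and \eqref{eq:per} show that each such $P$ fits $Y$, as does the identity. By Lemma~\ref{lem:phase}(a), these maps are translations and lie in fewer than $M$ classes modulo $p$.
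\end{proof}

\section{Generating Candidates}\label{app:rules}

For $\chi:\R\to\{0,1\}$, let $\phi_t(z)$ be its average over $[z,z+\lambda_t]$. A point $y_t$ is a \emph{landmark} for $\chi$ at scale $t$ if $\phi_t$ takes two values at least $\zeta$ apart on $[y_t-3\lambda_t,y_t+3\lambda_t]$.

\begin{lemma}[Refinement]\label{lem:refine}
For $O(S)$ consecutive scales $t_0\le t<j$, let $y_t$ be a landmark for a computable $\chi_t$. Let $h$ be an unknown frame such that $\chi_t\circ h$ can be evaluated by one query to $F$. Suppose we have a frame $\hat h$ for which $D=h\hat h^{-1}$ moves $y_{j-1}$ by at most $\zeta\lambda_{j-1}/20$. Suppose also that either $D'=1$, or $|D'-1|\le\zeta^3$ and $|y_{t-1}-y_t|\le\lambda_t$ for all $t$. Then $\poly(1/\zeta)$ queries update $\hat h$, keeping its slope, so that with high probability $D$ moves $y_{t_0}$ by at most $\zeta\lambda_{t_0}$.
\end{lemma}

\begin{proof}
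Suppose $d=Dy_t-y_t$ satisfies $|d|\le\zeta\lambda_t/20$. We can estimate the sliding average of $\chi_t\circ D$. For $|z-y_t|\le4\lambda_t$ it equals $\phi_t(z+d)+O(\zeta^3)$. Comparing with $\phi_t$ on grids of mesh $\zeta^3\lambda_t$, we find $|\hat d|\le\zeta\lambda_t/20$ such that $\phi_t(z+d)-\phi_t(z+\hat d)=O(\zeta^3)$ on this range.

Put $s=d-\hat d$, and let $a,b$ be two points witnessing that $y_t$ is a landmark. By the Lipschitz bound,
\[
\Big|\int_a^b\big(\phi_t(z+s)-\phi_t(z)\big)\,dz\Big|
=\Big|\int_b^{b+s}\phi_t-\int_a^{a+s}\phi_t\Big|\ge\frac{\zeta|s|}2 .
\]
Hence $|s|=O(\zeta^2\lambda_t)$. Replace $\hat h$ by $T_{\hat d}\hat h$. Under either hypothesis, the new $D$ moves both $y_t$ and $y_{t-1}$ by $O(\zeta^2\lambda_t)\le\zeta\lambda_{t-1}/20$. Continue at scale $t-1$.
\end{proof}

Fix a cell $c$ of level $j$. Four rules \emph{propose} frames. The list $C_c(F)$ consists of the proposals that lie in $c$ and pass the test at $e_0$. Every rule is always run. It is abandoned if it fails, exceeds its polynomial budget, or would query $F$ outside $[-r_j/2,r_j/2]$. In describing when a rule succeeds, we assume that $F=f\circ h$ on $[-r_j,r_j]$ with $h\in c$.

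\subsection{Rule 1: leaving a linear piece}

Let $\ell_F$ be the affine piece of $F$ at $0$, and $\ell_c$ that of $f$ at $x_c$. Propose $\ell_c^{-1}\ell_F$. If $F$ is affine and nonconstant on $[-r_{j-1},r_{j-1}]$, this proposal is $h$.

\subsection{Rule 2: leaving a constant stretch}

Call $F$ \emph{flat at level $j$} if it takes one value on all but a fraction $j\beta$ of $[0,\lambda_j]$. Suppose $F$ is flat at level $j-1$ and not at level $j$. We give a rule that proposes $h$ with probability at least $1-\alpha$.

Let $v$ be the majority value of $f$ on $[x_c,x_c+\lambda_{j-1}]$, and let $\chi=\mathbf 1[f=v]$. Then
\[
\phi_{j-1}(x_c)\ge1-(j-1)\beta-O(\gamma),\qquad\phi_{j-1}(x_c+\lambda_{j-1})\le1-j\beta+O(\gamma).
\]
Draw $\theta$ uniformly from the middle half of $[1-j\beta,\,1-(j-1)\beta]$. Find points $y_{j-1},\dots,y_0$ with
\[
|\phi_t(y_t)-\theta|\le\zeta,\qquad y_{t-1}\in[y_t,\,y_t+\lambda_{t-1}].
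\]
This is possible by bisection, with an added error $\zeta/J$ at each scale, because $\phi_t(y_t)$ is the mean of $\phi_{t-1}(y_t)$ and $\phi_{t-1}(y_t+\lambda_{t-1})$.

We claim that with probability $1-\alpha$ all these points are landmarks. If $f$ is affine within distance $10\lambda_t$ of $z$, then $\phi_t(z)\in\{0,1\}$. Now let $z_1,z_2$ be non-landmarks of the same type at radius $10\lambda_t$, and let $B$ carry the neighborhood of $z_2$ to that of $z_1$. Consider intervals starting in $[z_1,z_1+2\lambda_t]$. The averages of $\chi$ over those of length $\lambda_t$ are within $\zeta$ of $\phi_t(z_1)$. The averages over those of length $B'\lambda_t$ are within $\zeta$ of $\phi_t(z_2)$. Average $\chi(z_1+u+u')$ over $(u,u')\in[0,\lambda_t]\times[0,B'\lambda_t]$ in both orders. This gives $|\phi_t(z_1)-\phi_t(z_2)|\le2\zeta$.

So the values of $\phi_t$ at non-landmarks lie in $K+2$ intervals of length $2\zeta$. The probability that $\theta$ is within $\zeta$ of one of them, at any scale, is $O(JK\zeta/\beta)\le\alpha/2$. This proves the claim.

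Apply Lemma~\ref{lem:refine} from every $\hat h$ in a net of $c$ of relative mesh $\zeta^3$. One of these runs satisfies its hypotheses. Since $0<\phi_0(y_0)<1$, the interval $[y_0,y_0+\lambda_0]$ contains a kink of $f$. There is no other kink within distance $100\lambda_0$. So the germs of $F$ at $\hat h^{-1}(y_0\pm3\lambda_0)$ reveal $\ell\circ h$ for both pieces $\ell$ adjacent to the kink. One of these pieces is nonconstant, which determines $h$. Propose the frame so obtained from each run.

\subsection{Rule 3: learned offsets}

When the level is built, draw $N$ frames $h^\circ$ from $\mu_c$. For each of them, each cell $c'$ of lower level, and each $\tilde h^\circ\in H_{c'}(f\circ h^\circ)$, store the \emph{record}
\[
(c',\ A=h^\circ(\tilde h^\circ)^{-1},\ y^\circ=h^\circ(0)).
\]
Given $F$, propose $A\tilde h$ for every record and every $\tilde h\in H_{c'}(F)$.

\subsection{Rule 4: leaving a periodic stretch}

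Consider a record whose cell $c'$ is periodic, with probes $E$ and period $p$. Let $t_0$ be the least integer with $\lambda_{t_0}\ge2p/\sqrt\gamma$. It is at most the level of $c'$, and $j-t_0=O(S)$ because $p$ is short.

\begin{lemma}[Landmarks at every scale]\label{lem:land}
Suppose that $c'$ is reliable and that
\begin{equation}\label{eq:break}
\begin{aligned}
\Phi_A([y^\circ,y^\circ+\lambda_t])&\ge1-(j-1)\kappa-O(\gamma)\qquad(t_0\le t<j),\\
\Phi_A([y^\circ,y^\circ+\lambda_j])&\le1-j\kappa+O(\gamma).
\end{aligned}
\end{equation}
Then for each $t_0\le t<j$ we can find, in polynomial time and querying only $f$, a probe $e_t\in E$ and a landmark $y_t\in[y^\circ,y^\circ+\lambda_j]$ for $\chi_{A,e_t}$ at scale $t$.
\end{lemma}

\begin{proof}
Cut $[y^\circ,y^\circ+\lambda_j]$ into windows of length $\lambda_t$. By Markov's inequality for the worst probe, a fraction at least $\kappa/5$ of them have $\Phi_A\le1-(j-\frac14)\kappa$. So sampling finds a window with $\Phi_A\le1-(j-\frac12)\kappa$. Bisect between it and the first window. Since $KM\zeta=o(\kappa)$, we obtain $KM$ windows $W_a$ of length $\lambda_t$ whose scores $\Phi_A(W_a)$ exceed $1-j\kappa$ and differ pairwise by at least $3\zeta$.

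Each $W_a$ contains two points with the same nonconstant germ, so $f$ is not affine on it. Hence $M$ of the windows, say $W_1,\dots,W_M$, have left endpoints of the same type at radius $10\lambda_t$. Let $B_a$ carry the neighborhood of $W_a$ to that of $W_1$. Then $\Phi_{B_aA}(B_aW_a)=\Phi_A(W_a)$, and $B_aW_a$ differs from $W_1$ by a fraction $O(\gamma)$. As $J\kappa+O(\gamma)<S^{-7}$, every $B_aA$ fits $W_1$.

By Lemma~\ref{lem:phase}(a), two of these phases coincide, say those of $a\ne b$. Then $B=B_b^{-1}B_a$ is a translation by a multiple of $A'p$, and
\[
\Phi_A(BW_a)=\Phi_{BA}(BW_a)=\Phi_A(W_a).
\]
The window $BW_a$ is a translate of $W_b$ by $O(\gamma\lambda_t)$, and the two scores differ by at least $3\zeta$. So the averages of some single $\chi_{A,e}$ on these two windows differ by at least $3\zeta$. Estimating the averages of every $\chi_{A,e}$ on a fine grid around every $W_b$ therefore finds a landmark.
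\end{proof}

These landmarks are computed once, when the level is built. Given $F$ and $\tilde h\in H_{c'}(F)$, suppose that $h\in AT_{p\Z}\tilde h$. Then the slope of $h$ is known. Moreover, $\chi_{A,e}(h(u))$ indicates whether $F\circ\tilde h^{-1}T_{kp}\doteq f$ at $e$, where $k=\lfloor(\tilde h(u)-e)/p\rfloor$. This takes one query to $F$.

Apply Lemma~\ref{lem:refine} with $D'=1$, starting from each frame with this slope in a net of $c$ of relative mesh $\zeta^3$. One run determines $h(0)$ within $\lambda_{t_0}$. After each run, propose the $O(1/\sqrt\gamma)$ members of $AT_{p\Z}\tilde h$ within that distance of the estimate. Thus Rule~4 proposes $h$ whenever $c'$ is reliable, \eqref{eq:break} holds, and $h\in AT_{p\Z}\tilde h$.

\section{Proof of the Matching Proposition}\label{app:match}

Suppose $c_i$ is periodic, with period $p$ and least scale $t_0$. Its \emph{run reaches} level $j\ge i$ if
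\begin{equation}\label{eq:run}
\Phi_{h_\star h_i^{-1}}\big(h_\star[0,\lambda_t]\big)\ge1-j\kappa\qquad(t_0\le t\le j).
\end{equation}
By \eqref{eq:copy}, these scores do not change if $h_\star$ is replaced by $h_{j'}$ with $j'\ge j$. Call $h_\star$ \emph{tracked at level $j$} if one of the following holds:
\begin{itemize}[nosep,leftmargin=2.6em]
\item[(A)] $F_\star$ is affine on $[-r_j,r_j]$;
\item[(F)] $F_\star$ is flat at level $j$;
\item[(P)] $c_j$ is reliable and pinned, and $h_j\in H_{c_j}(F_\star)$;
\item[(R)] for some $i\le j$, the cell $c_i$ is reliable and periodic, $H_{c_i}(F_\star)$ meets $T_{p\Z}h_i$, and the run reaches level $j$.
\end{itemize}
Kinks are $2^{-S}$ apart, so (A) holds at level $0$ with probability $1-O(2^{-S})$. We show that the probability of being tracked at level $j-1$ and not at level $j$ is $O(\alpha)$. We may assume that (A) and (F) fail at level $j$. At a cost of $\alpha$, we may also assume that $h_j$ is defined. Then $c_j$ is not flat, since otherwise (F) would hold.

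\step{Step M1 (the right offset has been recorded).} Fix the cells and the locator below level $j$. If (P) or (R) holds at level $j-1$, we give $h_\star$ a \emph{key}.

In case (P), the key is $(c_j,c_{j-1},h_jh_{j-1}^{-1})$. By \eqref{eq:copy}, the last entry is an occurrence in $f$ of the probes of $c_{j-1}$. It carries $c_{j-1}$ to a box that meets $c_j$. By Lemma~\ref{lem:coll}, it takes fewer than $M$ values for each pair of cells.

In case (R), take the largest valid $i$. The key consists of $c_j$, $c_i$, the phase of $h_jh_i^{-1}$, and a bit saying whether the run reaches level $j$. By \eqref{eq:run}, this phase fits the fixed window $[x_{c_j},x_{c_j}+\lambda_{j-1}]$. By Lemma~\ref{lem:phase}(a), it takes fewer than $M$ values for each pair of cells.

So there are $O(n^2JM)=O(S^{92})$ keys. At a cost of $O(\alpha)$, ignore those of probability less than $S^{-94}$. By \eqref{eq:dens}, the values of $h_j$ that arise from any remaining key form a set of $\mu_{c_j}$-measure at least $S^{-94}/8$. Hence Rule~3 drew some $h^\circ$ that is the level-$j$ copy of a source frame $h_\star^\circ$ with this key. By \eqref{eq:copy}, the lower lists of $f\circ h^\circ$ and of $f\circ h_\star^\circ$ coincide.

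In case (P), some record therefore has $A=h_jh_{j-1}^{-1}$. In case (R), some record has $A$ in the phase of $h_jh_i^{-1}$, so that
\begin{equation}\label{eq:coset}
h_j\in AT_{p\Z}\tilde h\qquad\text{for some }\tilde h\in H_{c_i}(F_\star).
\end{equation}
If the run does not reach level $j$, then the same is true for $h_\star^\circ$, and this record satisfies \eqref{eq:break}.

\step{Step M2 (the copy is proposed).} Suppose that (A) or (F) holds at level $j-1$. Then Rule~1 or Rule~2 proposes $h_j$, except with probability $\alpha$. In case (P), Rule~3 proposes $h_j$. In case (R), either the run reaches level $j$, so that $h_\star$ is tracked, or Rule~4 proposes $h_j$. The frame $h_j$ always passes the test at $e_0$.

\step{Step M3 (the copy is kept).} Suppose $h_j\in C_{c_j}(F_\star)$. This list equals $C_{c_j}(f\circ h_j)$. So by \eqref{eq:dens}, the probability that this happens with $c_j$ unreliable is at most $16\alpha$.

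If $c_j$ is reliable and pinned, Lemma~\ref{lem:prune} gives (P). If it is reliable and periodic, that lemma gives (R) with $i=j$, provided \eqref{eq:run} holds. To check this, draw $h$ from $\mu_{c_j}$ and $u$ uniformly from $[0,\lambda_t]$. The point $h(u)$ has density $O(1/(\gamma r_j))$. By \eqref{eq:per}, each probe fails there with probability $O(\gamma/|E|)$. Apply Markov's inequality, a union bound over probes and scales, and \eqref{eq:dens}. They show that \eqref{eq:run} fails with probability $O(S\gamma/\kappa)\le\alpha$. This completes the induction.

\step{Step M4 (the top level).} The procedure returns $vh_\star^{-1}$ for every frame $v$ proposed at level $J$ on the oracle $F_\star$. The hypothesis of the proposition excludes (A) and (F) at level $J$, because $J\beta+O(\gamma)<S^{-2}$. So with probability $1-O(J\alpha)=1-O(1/S)$, one of two cases occurs.

In the first case $h_J$ is proposed, and the exact copy $B_J$ is returned. In the second case a run from a lower level reaches level $J$. By \eqref{eq:coset}, Rule~3 then proposes $v=A\tilde h=T_sh_J$ with $s\in A'p\Z$ and $|s|=O(\gamma r)$. The phase of $A$ fits $h_J[0,\lambda_J]$. By Lemma~\ref{lem:phase}(b), $f\circ v=F_\star$ on all but a fraction $O(S^{-7})$ of $[0,\lambda_J]$. The interval $h_\star[0,\lambda_J]$ differs from $I$ by a fraction $O(\gamma)$, so the short map $vh_\star^{-1}=T_sB_J$ has the required properties.

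\step{Step M5 (running time and precision).} Each pruned list has at most $M$ members. So the number of proposals at one level, and the number of new queries to $F$, are bounded by a fixed polynomial in $n,J,N,M$ and $1/\zeta$. This bound does not involve the sizes of the probe sets. The lower lists are computed once for each oracle $F$, so the costs of the levels add. It follows that every set $E$ and $\Pi$ has polynomial size, and that building and running the locator take polynomially many arithmetic operations.

It remains to discretize. Fix $f$, and regard each query as an evaluation of its layers. Discard outputs that are not short, and read off the digits of the others by comparisons. The procedure is then an algebraic computation tree of polynomial depth in polynomially many uniform random reals, and its output depends only on the leaf. If all these reals but one are fixed, the leaf is a piecewise constant function of the last, with $2^{\poly(S)}$ pieces. Replace the reals one at a time by uniform $\poly(S)$-bit numbers. This changes the success probability by at most $2^{-S}$.

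All numbers then have polynomial length. Indeed, each frame in a list is a short map composed with the sampled frame that defines the oracle, and all offsets and periods are short. Each new probe or query point is obtained from one earlier probe, or from a fresh random number, by polynomially many affine maps built from these data and from grid points. So bit lengths grow only additively from level to level. \hfill$\square$

\end{document}
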